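# Learning Graphs that Ignore the Response in Functional Regression with Graph-induced Operator-valued Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In many-to-one functional regression, $p$ input functions are mapped to an output function. A graph-induced operator-valued kernel (OVK) learns this map together with a graph on the inputs, whose edges are read as the relationships that drive the output. We ask whether the learned graph depends on the output at all. We consider Gaussian inputs with separable covariance and eigenvalue decay $j^{-\alpha}$, and a class of regression maps that includes linear and polynomial models. In the limit of a small ridge parameter $\lambda$, the answer is no. The regularization error is $\lambda^{1-1/(2\alpha)}\exp\big((1+o(1))\sqrt{\kappa\log(1/\lambda)/\alpha}\big)$, where $\kappa$ is a concave spectral function of the graph that does not involve the response. Under the usual trace constraint, the learned graph therefore converges to one edge, joining the two inputs that are closest in mean square, even if both are pure noise. The predictor is nevertheless consistent. For linear responses we also analyze the problem without the trace constraint and find a phase transition at $\alpha=3/2$. Above it, the weights vanish like $(\log(1/\lambda))^{-\alpha}$, and their rescaled limit does depend on the response.

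## 1 Introduction

Many regression problems have several curves as input and one curve as output. Along with a prediction, a practitioner often wants to know which inputs act together. Saha & Balamurugan (2024) addressed both goals by placing the Laplacian $L$ of an unknown graph inside the kernel

$$K_M(x,x')=k_M(x,x')\,T,\qquad k_M(x,x')=e^{-\gamma (x-x')^\top M(x-x')},\qquad M=L+D. \tag{1}$$

Here $D$ is a non-negative diagonal matrix and $T$ is an operator on the output space. They minimize a ridge objective jointly over $L$, $D$ and the regression map, with the trace of $L$ held fixed. The resulting edges are interpreted as interactions that matter for the output.

Consider four standard Brownian motions $x_1,\dots,x_4$, independent except for a small positive correlation between $x_3$ and $x_4$. Let the output be $\big(\int_0^1 x_1\big)\big(\int_0^1 x_2\big)g$ for a smooth curve $g\neq0$. The only interaction is between inputs 1 and 2, so one expects the edge $\{1,2\}$. We prove that, as the ridge parameter decreases, all the weight moves to the edge $\{3,4\}$. The prediction error still tends to zero, so it gives no warning.

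The reason is that every function in the reproducing kernel Hilbert space (RKHS) of (1) carries a factor $e^{-\gamma x^\top Mx}$. Fitting a polynomial, or even a constant, requires cancelling this factor in infinitely many directions. The cost of the cancellation depends on the graph and on the inputs, and it eventually outweighs everything that depends on the response.

**Contributions:**

- We determine the regularization error of (1), including the constant in the second-order term of its logarithm, where the graph first appears (Theorem 5.1).
- We show that, over any compact family of Laplacians, the selected graph minimizes a function that does not involve the response (Theorem 5.2). A trace constraint gives a single edge, and connected unweighted graphs on i.i.d. inputs give a star (Corollary 5.3).
- We prove the single-edge limit for the estimator computed from samples, with or without its smoothness and sparsity penalties (Theorem 5.4).
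- For linear responses and unconstrained weights, we find the exact order of the regularization error. For $\alpha>3/2$ we also find its leading constant and the limiting graph (Theorem 5.5). Saha & Balamurugan (2024, Section 6.3) assume a power bound on this error and leave its derivation open.

## 2 Paper Organization

Section 3 reviews earlier work and Section 4 fixes notation. Section 5 states the results and derives the selection of the graph from Theorem 5.1, which is proved in Section 6. Section 7 concludes. The appendix proves Theorems 5.4 and 5.5.

## 3 Related Work

**Functional Regression:** Ridge regression with OVKs for functional outputs was developed by Kadri et al. (2016). The kernel (1) and the joint learning problem are due to Saha & Balamurugan (2024). Their analysis concerns prediction and does not describe the selected graph.

**Kernel Learning:** The closest results concern a learned linear map inside a radial kernel on $\mathbb R^d$. Chen et al. (2023) show that, when the irrelevant directions are independent of the relevant ones, unconstrained population minimizers annihilate them and, for small ridge parameter, identify the predictive subspace. Li & Ruan (2025) study the landscape of this objective, and Huang et al. (2025) prove risk bounds. These works are finite-dimensional. For inputs of infinite rank we determine the limit of the whole matrix, and show that a trace constraint can place it entirely on irrelevant directions.

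**Approximation with Gaussian Kernels:** A Gaussian RKHS contains no nonzero polynomial (Minh, 2010). In fixed dimension, its approximation error has been studied by Smale & Zhou (2003) and Lin & Reimherr (2025), among others. We use the classical Hermite eigenfunctions of the kernel (Zhu et al., 1998), in the infinite-product form of Gnewuch et al. (2022). The factor $\exp(c\sqrt{\log(1/\lambda)})$ has the same origin as in Oppenheim's (1927) count of unordered factorizations, and our upper bound uses Rankin's method from number theory. We know of no earlier sharp estimate of the regularization error in our setting.

**Graph Learning:** Dong et al. (2016) combine a smoothness term with a trace constraint. On its own, that linear term is minimized by the edge between the two closest signals (Kalofolias, 2016). We find that the supervised ridge objective selects this same edge even when the smoothness term is absent. For independent Brownian inputs, our limiting criterion is a multiple of the Laplacian-energy-like invariant of Liu & Liu (2008). The extremal property of the star that we use is known (Mohar, 2007; Zhou & Gutman, 2008).

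## 4 Notations

Let $\mathcal Y=L^2([0,1])$, $\mathcal X=\mathcal Y^p$ with $p\ge2$, and $x^\top Mx'=\sum_{i,i'}M_{ii'}\langle x_i,x'_{i'}\rangle$. The set $\mathcal L$ consists of the Laplacians with edge weights $w_e\ge0$, and $\mathcal D$ of the non-negative diagonal matrices.

We fix $\gamma>0$ and a compact, positive, injective operator $T$ with $\|T\|\le1$ and eigenpairs $(\tau_l,g_l)$. The integral operator with kernel $e^{-\gamma_{op}|s-t|}$ is an example. The RKHS of $K_M$ is $\mathcal H_M$, with norm $\|\cdot\|_{\mathcal H_M}$.

The pair $(x,y)$ satisfies $\mathbb E\|y\|^2<\infty$, and $F^*(x)=\mathbb E[y\mid x]$. We write $\|F\|_{L^2}^2=\mathbb E\|F(x)\|^2$. Multi-indices $\nu$ have finite support. The letters $c,C$ denote positive constants independent of $\lambda$. Throughout,

$$\ell=\log(1/\lambda),\qquad \theta=\frac1{2\alpha},\qquad \beta=1-\theta.$$

## 5 Functional Regression with a Learned Graph

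The population version of the learning problem selects $M$ by minimizing the regularization error

$$\mathcal R_M(\lambda)=\min_{F\in\mathcal H_M}\ \|F-F^*\|_{L^2}^2+\lambda\|F\|_{\mathcal H_M}^2. \tag{2}$$

**Assumption 1 (Inputs).** There are an orthonormal basis $(\varphi_j)$ of $\mathcal Y$, a $p\times p$ matrix $\Sigma\succ0$, and numbers $c_j>0$ with $c_j\sim j^{-\alpha}$ for some $\alpha>1$, such that

$$x=\Sigma^{1/2}u,\qquad u=\sum_{j\ge1}\sqrt{c_j}\,\xi_j\varphi_j,\qquad \xi_j\ \text{i.i.d. } N(0,I_p). \tag{3}$$

Correlated Brownian motions satisfy this with $\alpha=2$.

For a power series $h(u)=\sum_\nu h_\nu u^\nu$ in orthonormal coordinates, with coefficients in $\mathbb R$ or $\mathcal Y$, put

$$\|h\|_r^2=\sum_\nu \nu!\,r^{|\nu|}\|h_\nu\|^2. \tag{4}$$

This is the RKHS norm for the kernel $e^{\langle u,u'\rangle/r}$, so it does not depend on the coordinates.

**Assumption 2 (Response).** $F^*(x)=T^{1/2}h(u)$, where $h\ne0$ and $\|h\|_r<\infty$ for every $r>0$.

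This covers every nonzero polynomial model $T^{1/2}\sum_{k\le d}B_k(x^{\otimes k})$ with Hilbert–Schmidt operators $B_k$. It also covers finite sums of terms $\cos(\langle v,x\rangle+b)\,T^{1/2}g$. Since $\|h(u)\|\le\|h\|_re^{\|u\|^2/(2r)}$ and the input law has full support, $0<\|F^*\|_{L^2}<\infty$. Both assumptions hold in all that follows.

### 5.1 Learning over a Compact Family of Graphs

For positive semi-definite $M$ and $A$, define

$$A_M=2\gamma\,\Sigma^{1/2}M\Sigma^{1/2},\qquad \kappa(A)=\operatorname{tr}A^{1/\alpha}. \tag{5}$$

**Theorem 5.1 (Regularization error).** As $\lambda\to0$, the following hold.

1. For every $M\succ0$,
$$\mathcal R_M(\lambda)=\lambda^{\beta}\exp\Big((1+o(1))\sqrt{\kappa(A_M)\,\ell/\alpha}\Big).$$
2. For every $k>0$,
$$\inf_{M\succeq0:\ \kappa(A_M)\ge k}\mathcal R_M(\lambda)\ \ge\ \lambda^{\beta}\exp\Big((1-o(1))\sqrt{k\,\ell/\alpha}\Big).$$

The proof is given in Section 6. Part 2 is uniform over singular and arbitrarily large matrices, which lets us locate the minimizers.

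**Theorem 5.2 (Selection of the graph).** Let $\mathcal G\subset\mathcal L$ be nonempty and compact. Let $(L_\lambda,D_\lambda)$ minimize $\mathcal R_{L+D}(\lambda)$ over $\mathcal G\times\mathcal D$, up to a bounded factor. Then, as $\lambda\to0$, we have $\mathcal R_{L_\lambda+D_\lambda}(\lambda)\to0$ and $D_\lambda\to0$. Every limit point of $L_\lambda$ minimizes $\operatorname{tr}(\Sigma^{1/2}L\Sigma^{1/2})^{1/\alpha}$ over $\mathcal G$.

*Proof.* Let $L_*$ minimize $\kappa(A_L)$ over $\mathcal G$, with value $\kappa_*$. Given $\delta>0$, choose $M_0=L_*+\epsilon I$ with $\epsilon>0$ and $\kappa(A_{M_0})<\kappa_*+\delta$. By Theorem 5.1, $\mathcal R_{M_0}(\lambda)\to0$ and

$$\inf_{\kappa(A_M)\ge\kappa_*+\delta}\ \mathcal R_M(\lambda)/\mathcal R_{M_0}(\lambda)\to\infty. \tag{6}$$

Hence $\limsup\kappa(A_{L_\lambda+D_\lambda})\le\kappa_*$. The function $\kappa$ is continuous and has bounded sublevel sets. By Weyl's monotonicity theorem, it is strictly increasing in the positive semi-definite order. So the pairs are bounded, and each limit point satisfies $\kappa(A_{L+D})\le\kappa_*\le\kappa(A_L)$. This forces $D=0$ and $\kappa(A_L)=\kappa_*$. $\square$

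**Corollary 5.3.**

1. If $\mathcal G=\{L\in\mathcal L:\operatorname{tr}L=m_{\rm trace}\}$ with $m_{\rm trace}>0$, then every limit point of $L_\lambda$ is a single edge $\{i,i'\}$ that minimizes $\mathbb E\|x_i-x_{i'}\|^2$.
2. If the inputs are i.i.d. and $\mathcal G$ consists of the connected unweighted graphs, then $L_\lambda$ is a star for all small $\lambda$.

*Proof.* For part 1, $\kappa(A_L)\ge(\operatorname{tr}A_L)^{1/\alpha}$, with equality exactly when $L$ has rank one, that is, one edge. Moreover, $\operatorname{tr}A_L$ is proportional to $\sum_{e=\{i,i'\}}w_e\mathbb E\|x_i-x_{i'}\|^2$, and $\sum_ew_e$ is fixed.

For part 2, $\Sigma$ is a multiple of $I$, and minimizers are trees by strict monotonicity. For $s=1/\alpha$,
$$\operatorname{tr}L^s=\frac{s\sin\pi s}{\pi}\int_0^\infty\log\det(I+tL)\,t^{-1-s}dt.$$
By the matrix-forest theorem, the coefficient of $t^k$ in $\det(I+tL)$ is the sum, over spanning forests with $k$ edges, of the product of the component sizes. A tree has $\binom{p-1}k$ such forests, and each product is at least $k+1$. Equality always holds for a star. Any other tree has two disjoint edges, which give a strict inequality for $k=2$. Finally, $\mathcal G$ is finite. $\square$

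Tuning $\gamma$ over a finite grid does not change the edge in part 1, since it amounts to taking a finite union of rescaled copies of $\mathcal G$.

### 5.2 Learning from Samples

Given $n$ i.i.d. samples $(x^{(i)},y^{(i)})$, consider

$$J_n=\frac1n\sum_{i=1}^n\|y^{(i)}-F(x^{(i)})\|^2+\lambda_n\|F\|_{\mathcal H_{L+D}}^2+\frac{\rho_L}n\sum_{i=1}^n x^{(i)\top}Lx^{(i)}+\frac{\rho_D}n\operatorname{tr}D^2+\sum_e{\rm pen}_n(w_e). \tag{7}$$

The first four terms are objective (3) of Saha & Balamurugan (2024), divided by $n$. Here $\rho_D\ge0$ is fixed and $\rho_L\ge0$ may depend on $n$. The function ${\rm pen}_n\ge0$ is concave with ${\rm pen}_n(0)=0$, as is the minimax concave penalty that they use. Each of the last three terms may be absent.

**Theorem 5.4.** Suppose that a unique pair $e_*$ minimizes $\mathbb E\|x_i-x_{i'}\|^2$, and let $L_*$ be the Laplacian of that edge with trace $m_{\rm trace}$. Let $\lambda_n\to0$ with $n\lambda_n^2/\log n\to\infty$. Let $(\hat F,\hat L,\hat D)$ minimize (7) to within $1/n$, subject to $\operatorname{tr}L=m_{\rm trace}$. Then, in probability,
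$$\|\hat F-F^*\|_{L^2}\to0,\qquad \hat L\to L_*,\qquad \hat D\to0.$$

*Proof.* See Appendix A.1. $\square$

### 5.3 Learning without the Trace Constraint

Let $\mathcal R^*(\lambda)=\inf_{\mathcal L\times\mathcal D}\mathcal R_{L+D}(\lambda)$. This infimum also optimizes the bandwidth. Consider a linear response
$$h(u)=\sum_{i,j}b_{ij}\langle u_i,\varphi_j\rangle,\qquad b_{ij}\in\mathcal Y,$$
and define the $p\times p$ matrix $\Gamma_{ii'}=\sum_jc_j^\theta\langle b_{ij},T^\theta b_{i'j}\rangle$.

Let $\mathcal C=\{A_{L+D}:L\in\mathcal L,D\in\mathcal D\}$, a closed convex cone. For $B\in\mathcal C\setminus\{0\}$ put

$$\Phi(B)=\chi\,\kappa(B)\operatorname{tr}(B^{-\beta}\Gamma)\,\mathcal I\Big(\frac{\theta\kappa(B)}2\Big),\qquad \chi=\frac{\pi\theta}{2\sin\pi\theta},\qquad \mathcal I(z)=\sum_{N\ge0}\frac{z^N}{N!\,(N+1)!}. \tag{8}$$

For singular $B$, the trace means $\lim_{\epsilon\downarrow0}\operatorname{tr}((B+\epsilon I)^{-\beta}\Gamma)$.

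**Theorem 5.5 (Unconstrained weights).** For a linear response, the following hold as $\lambda\to0$.

1. If $\alpha\le3/2$, then $\mathcal R^*(\lambda)\asymp\lambda^{2/3}$.
2. If $\alpha>3/2$, then $\mathcal R^*(\lambda)\sim(\min\Phi)\,\lambda^\beta\ell^{\alpha-3/2}$. Whenever $\mathcal R_{M_\lambda}(\lambda)\sim\mathcal R^*(\lambda)$ with $A_{M_\lambda}\in\mathcal C$, the matrices $\ell^\alpha A_{M_\lambda}$ remain bounded, and their limit points minimize $\Phi$.
3. If $\alpha>3/2$, $\Gamma\succ0$ and $\Gamma^{2\alpha/(2\alpha+1)}\in\mathcal C$, then every minimizer of $\Phi$ is a multiple of $\Gamma^{2\alpha/(2\alpha+1)}$.

*Proof.* See Appendix A.2. $\square$

For Brownian inputs the order is $\lambda^{3/4}\sqrt{\log(1/\lambda)}$. Every positive definite $\Gamma$ arises from some linear response. By part 3, every positive definite $L+D$ is therefore a possible limiting shape once the scale is free. With the trace fixed, Corollary 5.3 permits only a closest pair.

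## 6 Regularization Error Analysis

### 6.1 Spectral Representation

Let $S$ be the integral operator of $k_M$ under the input law. The standard solution of (2) gives

$$\mathcal R_M(\lambda)=\lambda\big\langle F^*,(S\otimes T+\lambda)^{-1}F^*\big\rangle_{L^2}. \tag{9}$$

Rotate all the $\xi_j$ by one orthogonal matrix so that $A_M=\operatorname{diag}(a_1,\dots,a_p)$. This preserves their law and the norms (4). We index coordinates by $\iota=(i,j)$, and write $c_\iota=c_j$ and $u_\iota=\sqrt{c_\iota}\,\xi_\iota$. Then $k_M=\prod_\iota\exp(-a_ic_j(\xi_\iota-\xi'_\iota)^2/2)$. Define $q_\iota\in[0,1)$ by

$$q_\iota/(1-q_\iota)^2=a_ic_j. \tag{10}$$

In particular $q_\iota\le a_ic_j$, so $\sum q_\iota<\infty$. For a set $I$ of coordinates, let $S_I$ be the integral operator of the factors indexed by $I$, and put
$$\mu_I=\prod_{I}(1-q_\iota),\qquad \zeta_I=\prod_{I}(1-q_\iota^2)^{1/4}.$$
We omit the subscript when $I$ contains all coordinates.

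**Lemma 6.1.** The space $L^2(\xi_I)$ has an orthonormal basis $(e_\nu)$ with $S_Ie_\nu=\mu_Iq^\nu e_\nu$. For $f\in L^2(\xi_I)$ and finitely supported $z$,

$$\sum_\nu\langle f,e_\nu\rangle\frac{z^\nu}{\sqrt{\nu!}}=\zeta_I\,e^{\frac12\sum_I q_\iota z_\iota^2}\ \mathbb E f\Big(\big(\sqrt{1-q_\iota^2}\,z_\iota+\sqrt{1-q_\iota}\,\xi_\iota\big)_{\iota\in I}\Big). \tag{11}$$

*Proof.* For one coordinate, put $\omega=(1+q)/(1-q)$ and define $e_n$ by
$$\sum_ne_n(\xi)\frac{z^n}{\sqrt{n!}}=\omega^{1/4}\exp\Big(-\frac{(\omega-1)\xi^2}4+\sqrt\omega\,z\xi-\frac{z^2}2\Big).$$
These rescaled Hermite functions form an orthonormal basis. By Mehler's formula, the kernel equals $\sum_n(1-q)q^ne_n(\xi)e_n(\xi')$.

Multiply the display by the standard normal density and complete the square. The result is $(1-q^2)^{1/4}e^{qz^2/2}$ times the $N(\sqrt{1-q^2}\,z,\,1-q)$ density, which proves (11) for one coordinate. Since $\sum q_\iota<\infty$, the products $e_\nu$ converge in $L^2$ and form an orthonormal basis (see Gnewuch et al., 2022, Theorem 5.8). Both identities pass to the product. $\square$

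**Lemma 6.2.**

1. If $f$ is scalar and $1/r+1/r'=1$, then $\|fh\|_1\le\|f\|_r\|h\|_{r'}$.
2. If $R$ is bounded and diagonal, then $\|h(R\,\cdot)\|_r\le\|h\|_{r\|R\|^2}$.
3. For the $h$ of Assumption 2 and each $r$, the quantity $\mathbb E\|h(\cdot+u')\|_r$ is bounded uniformly over centered Gaussian $u'$ with independent coordinates of variances at most $c_\iota$.

*Proof.* Part 1 is the product theorem of Aronszajn (1950), applied to each component of $h$. Part 2 follows from (4).

For part 3, multiply the kernel $e^{\langle z+v,z'+v\rangle/(2r)}$ by $e^{\langle z-v,z'-v\rangle/(2r)}$, which dominates the constant kernel 1. The product is $e^{\|v\|^2/r}e^{\langle z,z'\rangle/r}$. Aronszajn's inclusion theorem then gives
$$\|h(\cdot+v)\|_r\le e^{\|v\|^2/(2r)}\|h\|_{2r}.$$
For $r>\max c_j$, we have $\mathbb Ee^{\|u'\|^2/(2r)}\le\prod_\iota(1-c_\iota/r)^{-1/2}<\infty$. Smaller $r$ follow by monotonicity. $\square$

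### 6.2 Upper Bound

Fix $M\succ0$ and write $\kappa=\kappa(A_M)$. For $\theta<s<1$, apply $\lambda/(t+\lambda)\le(\lambda/t)^{1-s}$ in (9). Since $F^*=T^{1/2}h$ and $\tau_l^s\le1$,

$$\mathcal R_M(\lambda)\le\frac{\lambda^{1-s}}{\mu}\sum_\nu q^{(s-1)\nu}\|\langle h,e_\nu\rangle\|^2. \tag{12}$$

Replace $z_\iota$ by $q_\iota^{(s-1)/2}z_\iota$ in (11). The sum in (12) is then the squared $\|\cdot\|_1$ norm of
$$z\mapsto\zeta\,e^{\frac12\sum q_\iota^sz_\iota^2}\ \mathbb E\,h(Rz+u').$$
Here $u'_\iota$ has variance $(1-q_\iota)c_\iota$, and $R_\iota^2=c_\iota(1-q_\iota^2)q_\iota^{s-1}\le c_\iota/q_\iota$. By (10) and $M\succ0$, the operator $R$ is bounded uniformly in $s$.

Fix $r>1$ with $r\max q_\iota^\theta<1$. Expanding the exponential gives
$$\big\|e^{\frac12\sum q_\iota^sz_\iota^2}\big\|_r^2=\prod_\iota(1-r^2q_\iota^{2s})^{-1/2}\le C\exp\Big(\frac{r^2}2\sum_\iota q_\iota^{2s}\Big),$$
because $\sum q_\iota^{4\theta}<\infty$. By Lemma 6.2, the factor $\mathbb E\,h(Rz+u')$ changes this bound only by a constant independent of $s$.

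Write $s=\theta(1+\delta)$. As $\delta\to0$,
$$\sum_\iota q_\iota^{2s}\le\sum_ia_i^{2s}\sum_jc_j^{2s}=(1+o(1))\frac\kappa\delta.$$
Therefore
$$\log\mathcal R_M(\lambda)\le-\beta\ell+\theta\delta\ell+(r^2+o(1))\frac{\kappa}{2\delta}+C.$$
Take $\delta=\sqrt{\alpha\kappa/\ell}$, let $\lambda\to0$, and then let $r\downarrow1$. This proves the upper bound in part 1 of Theorem 5.1.

### 6.3 Uniform Lower Bound

We now prove part 2, which also completes part 1. We exhibit many eigenfunctions with eigenvalue at most $\lambda$ on which the response behaves like a constant. Fix $0<k'<k$ and $\delta>0$. All estimates below are uniform over $M$ with $\kappa(A_M)\ge k$.

**Choice of coordinates.** By martingale convergence, $\mathbb E[F^*\mid\xi_1,\dots,\xi_J]\ne0$ for some $J$. Hence there is a $\mathcal Y$-valued function $\psi$ of these blocks with
$$\|\psi\|\le1,\qquad b_0:=\mathbb E\langle F^*,\psi\rangle>0.$$
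These choices do not depend on $M$.

Choose $\epsilon>0$ with $k-p\epsilon^{1/\alpha}>k'$. Call $(i,j)$ *eligible* if $a_i\ge\epsilon$ and $j>J$. By (10), the number of eligible coordinates with $q_\iota>t$ is
$$(1+o(1))\,t^{-1/\alpha}\sum_{a_i\ge\epsilon}a_i^{1/\alpha}\qquad(t\to0).$$
This holds uniformly because $t/a_i\le t/\epsilon$, and the sum exceeds $k'$. So for every large integer $m$ we can select a bin $I_m$ of exactly $P_m=\lceil k'\delta e^{\delta m}\rceil$ eligible coordinates satisfying
$$e^{-\alpha\delta(m+1)}<q_\iota\le e^{-\alpha\delta m}.$$
Set
$$N=\Big\lfloor\tfrac12\sqrt{k'\ell/\alpha}\Big\rfloor,\qquad m_0=\lceil\ell^{1/4}\rceil,\qquad m_1=\lceil\theta\ell/\delta\rceil,\qquad I=\bigcup_{m=m_0}^{m_1}I_m.$$
Then $\sum_Iq_\iota^2\le\sum_{m\ge m_0}P_me^{-2\alpha\delta m}\to0$, so $\zeta_I\to1$.

**Reduction to coefficients.** Let $f=\mathbb E[\langle F^*,\psi\rangle\mid\xi_I]$. We have $S\otimes T\preceq S_I\otimes{\rm Id}$. The functions $e_\nu\psi$ are orthogonal eigenfunctions of the larger operator, with norms at most 1 and eigenvalues at most $q^\nu$. By (9) and Bessel's inequality,

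$$\mathcal R_M(\lambda)\ge\frac12\sum_{\nu:\ q^\nu\le\lambda}\langle f,e_\nu\rangle^2. \tag{13}$$

For $v$ supported on $I$, let $\bar f(v)=\mathbb E\langle T^{1/2}h(v+u'),\psi(u')\rangle$. Here $u'_\iota$ has variance $(1-q_\iota)c_\iota$ on $I$ and $c_\iota$ elsewhere. For $U\subseteq I$, let $2U$ be the multi-index equal to 2 on $U$ and 0 elsewhere. Differentiating (11) twice in each coordinate of $U$ gives

$$\langle f,e_{2U}\rangle=\zeta_I\prod_{\iota\in U}\frac{q_\iota}{\sqrt2}\ \sum_{V\subseteq U}d_V,\qquad d_V=\Big(\prod_{\iota\in V}\frac{(1-q_\iota^2)c_\iota}{q_\iota}\,\partial_\iota^2\Big)\bar f(0). \tag{14}$$

For small $\lambda$, (10) gives $(1-q_\iota^2)c_\iota/q_\iota\le2/\epsilon$ on $I$. The multi-index $2V$ contributes $(r^2/2)^{|V|}\big|\big(\prod_V\partial_\iota^2\big)\bar f(0)\big|^2$ to $\|\bar f\|_r^2$. By part 3 of Lemma 6.2,

$$\sum_Vd_V^2\le\|\bar f\|_{3/\epsilon}^2\le C. \tag{15}$$

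Also $\|e_0-1\|_{L^2}^2=2-2\zeta_I\to0$, so $d_\emptyset=\langle f,e_0\rangle/\zeta_I\to b_0$.

**Most coefficients do not cancel.** Fix integers $n_1,\dots,n_N\ge m_0$ with sum $m_1$. Draw one coordinate uniformly from each of $I_{n_1},\dots,I_{n_N}$, independently, and let $U$ be the set of coordinates drawn.

With $P=P_{m_0}$, we have $N^2/P\to0$. A repeated coordinate has probability at most $N^2/P$, and $\mathbb P(V\subseteq U)\le(N/P)^{|V|}$. Since $\sum_{V\subseteq U}N^{-|V|}\le e$, the Cauchy–Schwarz inequality and (15) give
$$\mathbb E\Big(\sum_{\emptyset\ne V\subseteq U}d_V\Big)^2\le e\sum_{V\ne\emptyset}\Big(\frac{N^2}P\Big)^{|V|}d_V^2\le\frac{CN^2}P\to0.$$
Thus, for small $\lambda$, at least half of the tuples have $|U|=N$ and $\sum_{V\subseteq U}d_V\ge b_0/2$. By the definition of the bins, these tuples satisfy
$$\lambda e^{-2\alpha\delta(N+1)}\le q^{2U}\le\lambda.$$

**Counting.** Each choice of $(n_1,\dots,n_N)$ gives at least $(k'\delta)^Ne^{\delta m_1}\ge(k'\delta)^N\lambda^{-\theta}$ tuples. There are at least $(m_1-Nm_0)^{N-1}/(N-1)!$ such choices. Each set $U$ comes from at most $N!$ tuples in total. Hence (13) and (14) yield
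$$\mathcal R_M(\lambda)\ge c\,\lambda^\beta e^{-2\alpha\delta(N+1)}\,\frac{(k'\delta/2)^N(m_1-Nm_0)^{N-1}}{N!\,(N-1)!}.$$
Since $k'\delta(m_1-Nm_0)/2\sim N^2$, Stirling's formula shows that the last fraction is $e^{(2+o(1))N}$. Let $\lambda\to0$, and then let $\delta\downarrow0$ and $k'\uparrow k$. This completes the proof of Theorem 5.1. $\square$

**Remark.** Replacing the input law by one whose density with respect to (3) is bounded above and away from zero changes (2) by at most constant factors. Theorems 5.1 and 5.2 therefore hold for such non-Gaussian laws as well, with the $\Sigma$ of (3).

## 7 Conclusion

For the inputs and responses considered here, a graph-induced OVK with a trace constraint predicts consistently while selecting a graph determined by the inputs alone. For linear responses and $\alpha>3/2$, freeing the scale restores the dependence on the response, at weights of order $(\log(1/\lambda))^{-\alpha}$.

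These results are asymptotic and concern global minimizers. They make no claim about particular graphs computed by local optimization from truncated inputs. Some condition on the response is also necessary for Theorem 5.1, since $F^*\in\mathcal H_M$ would give $\mathcal R_M(\lambda)=O(\lambda)$. Responses of finite smoothness are not covered.

### Broader Impact Statement

This work is theoretical. It shows that accurate prediction alone does not justify reading a learned edge as evidence about the output.

## References

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68, 1950.

Y. Chen, Y. Li, K. Liu, and F. Ruan. A theory of feature learning in kernel models. arXiv:2310.11736, 2023.

X. Dong, D. Thanou, P. Frossard, and P. Vandergheynst. Learning Laplacian matrix in smooth graph signal representations. *IEEE Trans. Signal Process.*, 64, 2016.

M. Gnewuch, M. Hefter, A. Hinrichs, and K. Ritter. Countable tensor products of Hermite spaces and spaces of Gaussian kernels. *J. Complexity*, 71, 2022. arXiv:2110.05778.

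S. Huang, H. Labarrière, E. De Vito, T. Poggio, and L. Rosasco. Learning multi-index models with hyper-kernel ridge regression. arXiv:2510.02532, 2025.

H. Kadri, E. Duflos, P. Preux, S. Canu, A. Rakotomamonjy, and J. Audiffren. Operator-valued kernels for learning from functional response data. *JMLR*, 17, 2016.

V. Kalofolias. How to learn a graph from smooth signals. *AISTATS*, 2016.

Y. Li and F. Ruan. A variational analysis of kernel learning with learnable linear transformations. arXiv:2502.11665, 2025.

H. Lin and M. Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870, 2025.

J. Liu and B. Liu. A Laplacian-energy-like invariant of a graph. *MATCH Commun. Math. Comput. Chem.*, 59, 2008.

H. Q. Minh. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constr. Approx.*, 32, 2010.

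B. Mohar. On the Laplacian coefficients of acyclic graphs. *Linear Algebra Appl.*, 422, 2007.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Oppenheim. On an arithmetic function (II). *J. London Math. Soc.*, 2, 1927.

A. Saha and P. Balamurugan. Learning sparse graphs for functional regression using graph-induced operator-valued kernels. *TMLR*, 2024.

S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. *Anal. Appl.*, 1, 2003.

Y. Ying and C. Campbell. Rademacher chaos complexities for learning the kernel problem. *Neural Comput.*, 22, 2010.

B. Zhou and I. Gutman. A connection between ordinary and Laplacian spectra of bipartite graphs. *Linear Multilinear Algebra*, 56, 2008.

H. Zhu, C. K. I. Williams, R. Rohwer, and M. Morciniec. Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*. Springer, 1998.

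## A Appendix

### A.1 Proof of Theorem 5.4

Let $Q(F)=\mathbb E[\|F(x)\|^2-2\langle y,F(x)\rangle]=\|F-F^*\|_{L^2}^2-\|F^*\|_{L^2}^2$, and let $Q_n$ be its empirical version. We first show that, simultaneously for all $M=L+D$ and $F\in\mathcal H_M$,

$$|Q_n(F)-Q(F)|\le\Delta_n\big(1+\|F\|_{\mathcal H_M}^2\big),\qquad \mathbb E\Delta_n\le C\sqrt{\log n/n}. \tag{16}$$

We use the Rademacher chaos method of Ying & Campbell (2010). We have $\langle y,F(x)\rangle=\langle F,K_M(x,\cdot)y\rangle_{\mathcal H_M}$. By the product theorem, $\|F(\cdot)\|^2$ has norm at most $\|F\|_{\mathcal H_M}^2$ in the RKHS of $k_M^2=k_{2M}$. By symmetrization and Jensen's inequality, it therefore suffices to prove

$$\mathbb E_\varepsilon\sup_M\sum_{i,i'}\varepsilon_i\varepsilon_{i'}\,k_M(x^{(i)},x^{(i')})\,G_{ii'}\le C\log n\ \operatorname{tr}G. \tag{17}$$

Here the $\varepsilon_i$ are independent signs, and $G_{ii'}$ is either $1$ or $\langle y^{(i)},Ty^{(i')}\rangle$. In both cases $G\succeq0$.

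Write $k_M=\exp(-\sum_sw_s\mathsf d_s)$, where $s$ ranges over the $d=p(p+1)/2$ edges and nodes, $w_s\ge0$, and the functions $\mathsf d_s(x,x')\ge0$ do not depend on $M$. With independent standard exponential variables $E_s$,
$$k_M=\mathbb P(\mathsf d_s<E_s/w_s\text{ for all }s).$$
So every Gram matrix is an average over one common family of at most $(n^2+1)^d$ zero-one matrices.

For each of these matrices, the sum in (17) is a polynomial of degree two in the signs, with $L^2$ norm at most $\sqrt3\operatorname{tr}G$. Its $L^m$ norm is at most $m-1$ times its $L^2$ norm for $m\ge2$ (O'Donnell, 2014, Theorem 9.21). Taking $m$ of order $d\log n$ bounds the expected maximum over the family and proves (17).

Now fix $\delta>0$ and take $M_0=L_*+\epsilon I$ as in (6). Let $F_0$ attain $\mathcal R_{M_0}(\lambda_n)$. With probability tending to one, $\Delta_n\le\lambda_n/2$ and $e_*$ is also the empirically closest pair. On this event $L_*$ minimizes the third term of (7). It also minimizes the last term, because ${\rm pen}_n$ is subadditive. Comparing with $(F_0,L_*,\epsilon I)$ gives
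$$Q_n(\hat F)+\lambda_n\|\hat F\|_{\mathcal H_{\hat M}}^2\le Q_n(F_0)+\lambda_n\|F_0\|_{\mathcal H_{M_0}}^2+C/n,$$
where $\hat M=\hat L+\hat D$. By (16), for large $n$,
$$\mathcal R_{\hat M}(\lambda_n)\le\|\hat F-F^*\|_{L^2}^2+\lambda_n\|\hat F\|_{\mathcal H_{\hat M}}^2\le3\mathcal R_{M_0}(\lambda_n)+4\lambda_n\le4\mathcal R_{M_0}(\lambda_n).$$
The last step uses Theorem 5.1. This proves consistency. By (6), $\kappa(A_{\hat M})<\kappa_*+\delta$ with probability tending to one. By the proofs of Theorem 5.2 and Corollary 5.3, these sublevel sets shrink to $(L_*,0)$ as $\delta\downarrow0$. $\square$

### A.2 Proof of Theorem 5.5

We use the coordinates of Section 6.1, and write $A=A_M$, $t=\|A\|$ and $\kappa=\kappa(A)$. Thus $\kappa\asymp t^{2\theta}$.

**A probabilistic representation.** By (11), the numbers $\langle1,e_\nu\rangle^2$ form the law of a multi-index $(2n_\iota)$ with independent entries, where
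$$\mathbb Ez^{n_\iota}=\Big(\frac{1-q_\iota^2}{1-q_\iota^2z}\Big)^{1/2}.$$
Hence $W=\sum_{q_\iota>0}2n_\iota\log(1/q_\iota)$ is compound Poisson, with Lévy measure
$$\Lambda=\sum_{q_\iota>0}\ \sum_{m\ge1}\frac{q_\iota^{2m}}{2m}\,\delta_{2m\log(1/q_\iota)}.$$

For the function $\xi_\iota$, the entry at $\iota$ becomes $2n_\iota+1$, and the exponent $1/2$ becomes $3/2$. This adds an independent geometric variable to $n_\iota$. Different $\xi_\iota$ involve disjoint sets of multi-indices.

Let $Z$ be independent of $W$ with $\mathbb P(Z>s)=1/(1+e^s)$, and put $\Theta(s)=\mathbb P(W+Z>s)$. With $b_{\iota l}=\langle b_\iota,g_l\rangle$ and $\Theta(-\infty)=1$, formula (9) becomes

$$\mathcal R_M(\lambda)=\sum_{\iota,l}c_\iota\tau_lb_{\iota l}^2\sum_{n\ge0}(1-q_\iota^2)q_\iota^{2n}\ \Theta\big(\ell+\log(\mu\tau_lq_\iota^{2n+1})\big). \tag{18}$$

**Lemma A.1.** Let $\mathcal I_N$ be the partial sum of $\mathcal I$ of degree $N$.

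1. For every $\epsilon>0$ there is $C$ such that, for all sufficiently small $t>0$ and all real $s$,
$$\Theta(s)\le Ce^{-s}+(1+\epsilon)\chi\kappa e^{-\beta s}\,\mathcal I\big((1+\epsilon)\theta\kappa s^+/2\big).$$
2. For sufficiently small $t>0$ and $s\ge2\log(1/t)$, we have $\Theta(s)\ge c\kappa e^{-\beta s}$.
3. If $t\to0$ and $s/\log(1/t)\to\infty$, then for each fixed $N$,
$$\Theta(s)\ge(1-o(1))\chi\kappa e^{-\beta s}\,\mathcal I_N(\theta\kappa s/2).$$

*Proof.* Take $t\le1$ so small that all $q_\iota\le1/2$. Let $\mathsf n(v)=\#\{\iota:q_\iota\ge e^{-v/2}\}$. It vanishes for $v<1$ and is at most $C\kappa e^{\theta v}$. It is asymptotic to $\kappa e^{\theta v}$, uniformly, as $te^{v/2}\to\infty$.

The measure $\Pi(dv)=e^v\Lambda(dv)$ satisfies
$$\Pi[0,v]=\sum_m\frac{\mathsf n(v/m)}{2m}=\frac{\mathsf n(v)}2+O(\kappa ve^{\theta v/2}).$$
Integrating by parts, for each $\eta\in(0,1)$ we find $R\ge1$ such that

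$$(1-\eta)\varrho e^{-\beta v}\le\Lambda(v,\infty)\le(1+\eta)\varrho e^{-\beta v}\quad\text{for }v\ge v_0:=2\log\frac Rt,\qquad \varrho=\frac{\theta\kappa}{2\beta}. \tag{19}$$

We also record that $\mathbb Ee^{\beta Z}=\pi\beta/\sin\pi\beta$, so $\varrho\,\mathbb Ee^{\beta Z}=\chi\kappa$.

Split $W=W'+W''$ according to whether jumps are at most $v_0$ or larger. Since $\Pi[0,v_0]\le CR^{2\theta}$, for fixed $R$ we have
$$\mathbb Ee^{W'}\le e^{\Pi[0,v_0]}\le C,\qquad \mathbb Ee^{\beta W'}\le\exp\big(\max q_\iota^{2\theta}\ \Pi[0,v_0]\big)\to1\quad(t\to0).$$
We will use that compound Poisson variables are stochastically ordered when the tails of their Lévy measures are ordered.

For part 1, put $\varrho_+=(1+\eta)\varrho$. By (19), $W''$ is dominated by a sum of ${\rm Poi}(\varrho_+)$ independent exponential variables of rate $\beta$. For $w\ge0$ this gives
$$\mathbb P(W''>w)\le e^{-\beta w}\sum_{i\ge0}\frac{(\beta w)^i}{i!}\,\mathbb P({\rm Poi}(\varrho_+)>i)\le\varrho_+e^{-\beta w}\mathcal I(\beta\varrho_+w).$$
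Apply this with $w=s-W'-Z$ when that number is non-negative. The complementary event has probability at most $e^{-s}\mathbb Ee^{W'}$. Since $\mathcal I'\le\mathcal I$, we have $\mathcal I(z+z')\le\mathcal I(z)e^{z'}$ for $z,z'\ge0$. Hence
$$\Theta(s)\le Ce^{-s}+\varrho_+e^{-\beta s}\mathcal I(\beta\varrho_+s^+)\ \mathbb Ee^{\beta W'}\ \mathbb Ee^{\beta Z+\beta\varrho_+|Z|}.$$
Part 1 follows by choosing $\eta$, and then $t$, small.

For part 2, consider the event that $Z>0$ and some jump exceeds $s+2\log R$, and apply (19).

For part 3, put $\varrho_-=(1-\eta)\varrho$. The variable $W''$ dominates a sum of ${\rm Poi}(\varrho_-e^{-\beta v_0})$ jumps, each equal to $v_0$ plus an exponential variable of rate $\beta$. Consider the events of exactly $i+1$ jumps, for $i\le N$. For $w\ge(N+1)v_0$ they give
$$\mathbb P(W>w)\ge e^{-\varrho_-}\varrho_-e^{-\beta w}\,\mathcal I_N\big(\beta\varrho_-(w-(N+1)v_0)\big).$$
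Set $w=s-Z$ and integrate over $|Z|\le\sqrt s$. Since $v_0=o(s)$ and $\eta$ is arbitrary, part 3 follows. $\square$

**Upper bounds.** Let $A\succ0$ with $t$ small. Insert part 1 of Lemma A.1 into (18). As $\Theta\le1$, the term $Ce^{-s}$ may be replaced by $\min(1,Ce^{-s})$. Splitting the sum at $q_\iota^{2n}=\lambda$ gives
$$\sum_n\min\Big(q_\iota^{2n},\frac{C\lambda}{\tau_lq_\iota}\Big)\le\frac{C\lambda}{\tau_lq_\iota}\Big(1+\frac{\ell}{\log(1/t)}\Big).$$
For the other term, $\mu\to1$ and $\sum_nq_\iota^{2n-(2n+1)\beta}\sim(a_ic_j)^{-\beta}$, uniformly as $t\to0$. Using $c_\iota/q_\iota\le4\|A^{-1}\|$, we obtain

$$\mathcal R_M(\lambda)\le C\lambda\|A^{-1}\|\Big(1+\frac\ell{\log(1/t)}\Big)+(1+2\epsilon)\chi\lambda^\beta\kappa\operatorname{tr}(A^{-\beta}\Gamma)\,\mathcal I\Big(\frac{(1+\epsilon)\theta\kappa\ell}2\Big). \tag{20}$$

The choice $A=\lambda^{1/3}\Sigma\in\mathcal C$ gives $\mathcal R^*(\lambda)\le C\lambda^{2/3}$. The choices $A=\ell^{-\alpha}B$, with $B\in\mathcal C$ positive definite, give

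$$\limsup_{\lambda\to0}\frac{\mathcal R^*(\lambda)}{\lambda^\beta\ell^{\alpha-3/2}}\le\inf\Phi. \tag{21}$$

Singular $B$ do not lower this infimum. Indeed, $B+\epsilon\Sigma\in\mathcal C$, the map $B\mapsto B^{-\beta}$ is operator decreasing, and $\kappa$ is continuous.

**Lower bounds.** Let $\mathcal R_{M_\lambda}(\lambda)\sim\mathcal R^*(\lambda)$. By (21) and part 2 of Theorem 5.1, $t\to0$. Also $t>0$ for small $\lambda$, since $\mathcal R_0(\lambda)=\|F^*\|_{L^2}^2$.

Fix $(j,l)$ with $\sum_ib_{ijl}^2>0$; this sum is invariant under the rotation. Keeping these terms of (18) with $n=0$ gives, for a constant $C_0\ge0$,

$$\mathcal R_{M_\lambda}(\lambda)\ge c\,\Theta(\ell+\log t+C_0). \tag{22}$$

If $t\le\lambda^{1/3}$, the bound $\Theta(s)\ge1/(1+e^s)$ shows that (22) is at least $c\lambda^{2/3}$. If $t\ge\lambda^{1/3}$, part 2 of Lemma A.1 shows that it is at least $c\lambda^\beta t^{3\theta-1}$. For $\alpha\le3/2$ we have $3\theta\ge1$, so this is again at least $c\lambda^{2/3}$. This proves part 1 of the theorem.

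Now let $\alpha>3/2$, so that $\beta>2/3$ and $3\theta<1$. Comparing these two bounds with (21) gives $t\ge c\ell^{-\alpha}$. Part 3 of Lemma A.1 therefore applies to (22), and for each fixed $N$,
$$\mathcal R_{M_\lambda}(\lambda)\ge c\,\lambda^\beta\ell^{\alpha-3/2}(t\ell^\alpha)^{3\theta-1+2\theta N}.$$
Choosing $N$ to make the exponent positive shows that $t\ell^\alpha$ is bounded.

Pass to any subsequence along which $\ell^\alpha A_{M_\lambda}\to B\in\mathcal C\setminus\{0\}$ and the eigenbases converge. Let $\omega_i$ be the eigenvalues of $B$. For each $\epsilon>0$, eventually $\mu q_{ij}\le\ell^{-\alpha}(\omega_i+\epsilon)c_j$. Keep the terms with $n=0$ in (18). The monotonicity of $\Theta$, part 3 of Lemma A.1 and Fatou's lemma give
$$\liminf\frac{\mathcal R_{M_\lambda}(\lambda)}{\lambda^\beta\ell^{\alpha-3/2}}\ge\chi\,\kappa(B)\operatorname{tr}\big((B+\epsilon I)^{-\beta}\Gamma\big)\,\mathcal I_N\big(\theta\kappa(B)/2\big).$$
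The right side tends to $\Phi(B)$ as $\epsilon\downarrow0$ and $N\to\infty$. Together with (21), this shows that $B$ minimizes $\Phi$ and proves part 2.

**The limiting shape.** If $\Gamma\succ0$, then $\Phi$ is infinite at singular matrices. For $B\succ0$, work in its eigenbasis and put $\sigma=2\theta/(1+\theta)\in(0,1)$. The inequalities of Jensen and Hölder give
$$\operatorname{tr}\Gamma^\sigma\le\sum_i\Gamma_{ii}^\sigma\le\Big(\sum_i\omega_i^{-\beta}\Gamma_{ii}\Big)^\sigma\Big(\sum_i\omega_i^{2\theta}\Big)^{1-\sigma}=\big(\operatorname{tr}(B^{-\beta}\Gamma)\big)^\sigma\kappa(B)^{1-\sigma}.$$
Equality holds exactly when $\Gamma$ is diagonal in this basis and $\omega_i^{1+\theta}\propto\Gamma_{ii}$. So, for each fixed value of $\kappa(B)$, the unique minimizer of $\Phi$ is the corresponding multiple of $\Gamma^{1/(1+\theta)}$, which lies in $\mathcal C$ by assumption. Since $1/(1+\theta)=2\alpha/(2\alpha+1)$, this proves part 3. $\square$
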